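\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\cD{\mathcal{D}}
\newcommand\cE{\mathcal{E}}
\newcommand\eps{\epsilon}
\DeclareMathOperator\Var{Var}
\DeclareMathOperator\Ai{Ai}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{The Price of Exploration Risk in a Mean Field Game\\ with Heavy-Tailed Discoveries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much the randomness of discoveries adds to the price of an exhaustible commodity, and how the answer depends on the distribution of field sizes. The setting is the stationary production and exploration game of Ludkovski and Yang, with quadratic costs and linear demand, near a fluid limit with positive output. Discoveries have size $\eps Y$ and arrive at a rate of order $1/\eps$. For every $Y$ with finite mean we determine the price premium up to constant factors, and show that the share of producers without reserves has exact order $\eps$. When $Y$ has a Pareto tail of index $\alpha\in(1,2)$ we find the sharp asymptotics, which undergo a transition at $\alpha=3/2$. The premium is asymptotic to a multiple of $\eps^{(2\alpha-2)/(2\alpha-1)}$ above this index, of $\eps^{1/2}\log(1/\eps)$ at it, and of $\eps^{\alpha-1}$ below it. In all three cases the rescaled reserves converge to a law determined by a fractional Riccati equation. When $Y$ has finite variance, the exponent is $2/3$ and the limit density is a squared Airy function.
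\end{abstract}

\section{Introduction}

An oil producer replaces what she extracts by exploring, and she controls neither the date nor the size of her next discovery. She therefore holds a buffer of reserves, cuts output when it runs low, and raises output after a large find. In an industry of many small firms these risks cancel in the aggregate. Their cost does not cancel, and it shows up in the market price. This paper computes that cost.

Stochastic exploration by a single agent was studied by Deshmukh and Pliska \cite{DP} and Arrow and Chang \cite{AC}, and more recently by Ekeland et al.~\cite{ESTW}. Approximations of the Arrow--Chang model appear in \cite{DT,HCK}. It is common in this literature to give all discoveries the same size. Actual fields differ by orders of magnitude, and their sizes are often described by power laws \cite{SB}. This raises a question about the origin of the cost. Does it come from the many firms that are close to running out, or from the few that have found a giant field?

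\subsection{Mean field game approach}

Cournot mean field games (MFGs) for exhaustible resources go back to \cite{GLL}; see \cite{GB,GIN} for their analysis in the presence of Brownian noise. Exploration was brought into a Cournot duopoly in \cite{LS} and into the mean field setting in \cite{CS,LY}. In the model of Ludkovski and Yang \cite{LY}, discoveries can offset production, so the market can be stationary while individual reserves fluctuate.

To isolate the effect of risk, \cite{LY} multiplies the size of discoveries by $\eps$ and divides their rate by $\eps$, a scaling credited there to \cite{HCK}. In the fluid limit $\eps=0$ nobody holds reserves. Their numerical experiments indicate that risk raises both reserves and the price. They also point out that discovery sizes could be random \cite[Remark 3.1]{LY}, but keep them fixed. We study the fluid limit with random sizes.

\subsection{Summary of contributions}

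We retain the quadratic costs and linear demand of \cite{LY}, and assume that the fluid market is active. Our results hold for every stationary equilibrium.

First, an exact identity expresses the premium over the fluid price through the dispersion of production and exploration across firms. It shows that the premium is always positive. Second, for small $\eps$ we bound the premium above and below by one explicit functional of the size distribution. Only a finite mean is needed, and the constants do not depend on the shape of the distribution. Third, for sizes with finite variance or with a Pareto tail of index $\alpha\in(1,2)$, we obtain the limit law of reserves and the premium with its exact constant. The scale of typical reserves follows a single formula for all $\alpha$, whereas the premium changes regime at $\alpha=3/2$. Above that index it is generated by typical firms. Below it, it is generated by a vanishing fraction of firms with very large reserves.

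Besides \cite{LY}, which gives no rate of convergence, the nearest result known to us is that of Kim and Randhawa \cite{KR}. They show that dynamic pricing in a queueing system of size $n$ loses revenue of order $n^{1/3}$ relative to the fluid optimum. With $\eps=1/n$ this is a relative loss $\eps^{2/3}$, so our exponent in the finite variance case is the expected one. The squared Airy density in that case is the Ferrari--Spohn law \cite{FS}. To our knowledge the distribution-free bounds and the heavy-tailed limits are new. They cannot be obtained from a diffusion approximation, and the logarithmic transformation that produces the Airy function is not available for them.

Several ingredients have precedents. Encoding a state constraint by blow-up at the boundary is due to Lasry and Lions \cite{LL}. In non-local ergodic problems on the whole space, the tail of the jump kernel is known to restrict the admissible growth of solutions \cite{BC,BT}, and our threshold $3/2$ reflects the same mechanism. Blow-up of fractional Riccati equations has been studied for the rough Heston model \cite{GGP}. The balance equation for reserves is the level crossing identity of storage theory \cite{HR}.

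Section \ref{s:model} describes the market and Section \ref{s:eq} its stationary equilibria. Section \ref{s:gen} treats arbitrary size distributions, and Section \ref{s:fluid} gives the sharp asymptotics. Section \ref{s:concl} concludes. The longer proofs are in the Appendix.

\section{Model}\label{s:model}

\subsection{Reserves, costs and demand}

A representative producer chooses bounded predictable rates $q_t\ge0$ of production and $a_t\ge0$ of exploration. Her reserves $X_t$ must stay nonnegative. They fall at rate $q_t$, and discoveries arrive with intensity $\lambda a_t/\eps$. Each discovery adds an independent copy of $\eps Y$, where $Y>0$ and $\E Y=\delta<\infty$. The model of \cite{LY} is the case $Y\equiv\delta$.

\textbf{Cost functions.} Production costs $\kappa_1q+\beta_1q^2/2$ and exploration costs $\kappa_2a+\beta_2a^2/2$ per unit time, with $\kappa_i\ge0$ and $\beta_i>0$. It is convenient to measure exploration by its mean yield $b=\lambda\delta a$. For a constant price $p$, put
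\[
P=p-\kappa_1,\qquad \beta=\beta_1,\qquad k=\frac{\kappa_2}{\lambda\delta},\qquad \gamma=\frac{\beta_2}{(\lambda\delta)^2},\qquad \omega=\frac1\beta+\frac1\gamma .
\]
With discount rate $r>0$, the value function is
\[
v(x)=\sup_{q,b}\ \E_x\int_0^\infty e^{-rt}\Big(Pq_t-\frac\beta2q_t^2-kb_t-\frac\gamma2b_t^2\Big)dt .
\]

\textbf{Market clearing.} Aggregate production $Q$ sells at the price $p=L-Q$. We assume throughout that
\[
L-\kappa_1>k .
\]
We refer to $L-\kappa_1,k,\beta,\gamma,r$ as the \emph{market parameters}.

\textbf{Discovery kernel.} The size distribution enters through a random variable $\xi$ with the bounded nonincreasing density
\[
g(z)=\frac{\PP(\eps Y>z)}{\eps\delta},\qquad z>0 .
\]
The law of $\xi/\eps$ does not depend on $\eps$. Write $Kf(x)=\E f(x+\xi)$ and $Df=f-Kf$. By Fubini's theorem, $\E[f(x+\eps Y)-f(x)]=\eps\delta\,Kf'(x)$. Hence the generator of $X$ is $-qf'+bKf'$.

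\subsection{The fluid benchmark}

When exploration is deterministic, a stationary firm holds no reserves and sets $q=b$. The price equals the combined marginal cost $\kappa_1+k+(\beta+\gamma)q$. Output, price and the marginal cost of finding reserves are therefore
\begin{equation}\label{fluid}
Q_0=\frac{L-\kappa_1-k}{1+\beta+\gamma},\qquad p_0=L-Q_0,\qquad \theta_0=k+\gamma Q_0 .
\end{equation}
We call $p-p_0=Q_0-Q$ the \emph{price premium}.

\begin{remark}
Formula \eqref{fluid} agrees with \cite[Proposition 6.1]{LY} when $\lambda\delta=1$. In general, the term $\beta_2$ in the denominator there should read $\beta_2/(\lambda\delta)$.
\end{remark}

\section{Stationary mean field game Nash equilibrium}\label{s:eq}

\subsection{Value function and reserves distribution}

Fix a price with $P>0$; at lower prices nothing is produced and the market cannot clear. The next two lemmas are of a classical type (cf.\ \cite{DP,HR}). They are proved in Appendices \ref{a:value} and \ref{a:dist}.

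\begin{lemma}\label{l:value}
The function $v$ is bounded and $C^1$. The marginal value $u=v'$ is nonincreasing and $C^1$ on $(0,\infty)$, with $u(0)=P$ and $u(\infty)=0$. The optimal feedback controls and the HJB equation are
\begin{equation}\label{hjb}
q=\frac{P-u}{\beta},\qquad b=\frac{(Ku-k)_+}{\gamma},\qquad rv=\frac\beta2q^2+\frac\gamma2b^2\qquad\text{on }[0,\infty).
\end{equation}
Moreover $q>0$ on $(0,\infty)$, and $1/q$ is integrable near $0$.
\end{lemma}

\begin{lemma}\label{l:dist}
Under these controls, $X$ has a unique invariant law $m$, and $\pi:=m(\{0\})>0$. For every Borel function $f$ that is bounded or nonnegative,
\begin{equation}\label{bal}
\int qf\,dm=\int b\,Kf\,dm .
\end{equation}
Aggregate production $Q=\int q\,dm$ is continuous in $P$.
\end{lemma}

\begin{defn}[Stationary equilibrium]
A stationary equilibrium is a price $p>\kappa_1$, together with the corresponding $(v,q,b,m)$, such that $p=L-Q$.
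\end{defn}

\subsection{Two aggregate identities}

\begin{prop}[Premium and exhaustion]\label{p:id}
A stationary equilibrium exists. In every equilibrium $p>p_0$, and
\begin{align}
(1+\beta+\gamma)\,Q\,(p-p_0)&=\beta\Var_m q+\gamma\Var_m b,\label{id1}\\
r(P-\beta Q)&=\pi\Big(rP+\frac{b(0)}{\eps\delta}\,\E[P-u(\eps Y)]\Big).\label{id2}
\end{align}
\end{prop}

\begin{proof}
The map $P\mapsto P+Q$ is continuous and $0\le Q\le P/\beta$, so it takes the value $L-\kappa_1$. This gives existence.

Taking $f=1$ in \eqref{bal} gives $\int b\,dm=Q$. Taking $f=u$ gives $\int q(P-\beta q)\,dm=\int b(k+\gamma b)\,dm$, that is,
\begin{equation}\label{profit}
(P-k)Q=\int(\beta q^2+\gamma b^2)\,dm=2r\int v\,dm .
\end{equation}
Subtract $(\beta+\gamma)Q^2$ and use $P=L-\kappa_1-Q$ to obtain \eqref{id1}. If $Q>0$, then $\Var_mq>0$ because $q(0)=0$ and $\pi>0$, so $p>p_0$. If $Q=0$, then $p=L>p_0$.

Differentiating \eqref{hjb} gives $ru=qf-bKf$ on $(0,\infty)$, where $f=-u'\ge0$. The function $Kf(x)=\E[u(x)-u(x+\eps Y)]/(\eps\delta)$ is bounded. Hence \eqref{bal} yields $r\int_{(0,\infty)}u\,dm=\pi b(0)Kf(0)$. Since $\int u\,dm=P-\beta Q$, this is \eqref{id2}.
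\end{proof}

The inequality $p>p_0$ was observed numerically in \cite{LY}. Identity \eqref{id1} gives its cause: identical firms with convex costs are led to operate at different rates.

\section{Price premium for general discovery sizes}\label{s:gen}

Define
\[
\mu(x)=\E[1\wedge(\xi/x)],\qquad x>0 .
\]
This function is continuous and nonincreasing, with $\mu(0+)=1>\mu(1)$. We may therefore define $\ell\in(0,1)$ and $\cE$ by
\begin{equation}\label{ell}
\mu(\ell)=\sqrt\ell,\qquad\qquad \cE=\E\bigg[\frac{\xi\wedge1}{\sqrt{\ell+\xi\wedge1}}\bigg].
\end{equation}
For a fixed law of $Y$, both tend to zero with $\eps$. We write $A\asymp B$ when $A/B$ stays between two positive constants.

\begin{prop}[Distribution-free bounds]\label{p:gen}
There are $\ell_0,C>0$, depending only on the market parameters, such that every equilibrium with $\ell\le\ell_0$ satisfies:
\begin{enumerate}
\item[(i)] $C^{-1}\cE\le p-p_0\le C\cE$;
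\item[(ii)] $m((R\ell,\infty))\le CR^{-1/2}$ for $1\le R\le1/\ell$.
\end{enumerate}
Furthermore $\pi\asymp\eps$ as $\eps\to0$, with constants that may also depend on the law of $Y$.
\end{prop}

The proof is in Appendix \ref{a:gen}. Most firms thus hold reserves $O(\ell)$. Values of $\xi$ up to order $\ell$ contribute $O(\ell)$ to $\cE$, while large discoveries may contribute much more. The order of the exhausted share $\pi$ is insensitive to the tail.

The proof rests on estimates of the marginal value, which we state now because they are also used in Section \ref{s:fluid}. At the equilibrium price, set
\[
\bar q=\frac{P-k}{\beta+\gamma},\qquad \theta=k+\gamma\bar q=P-\beta\bar q,\qquad w=u-\theta,\qquad V=v-v(0).
\]
Since $p_0<p\le L$, the numbers $\bar q$ and $\theta$ lie between positive constants. Define $\psi$ by $\psi(0)=0$ and $\psi'(t)=\max(t/\gamma,-\bar q)$, so that $0\le\psi(t)\le t^2/(2\gamma)$. Then $q=\bar q-w/\beta$ and $b=\bar q+\psi'(Kw)$, and \eqref{hjb} becomes
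\begin{equation}\label{ric}
F-\bar q\,Dw=rV+\text{const},\qquad F:=\frac{w^2}{2\beta}+\psi(Kw).
\end{equation}
Finally, put
\[
\Theta(t)=\frac{t^2}{2\beta}+\psi(-t)\quad(t\ge0),\qquad D_Tw(x)=w(x)-\E[w(x+\xi);\,\xi\le T].
\]
Note that $\Theta(t)=\omega t^2/2$ for $t\le\gamma\bar q$.

\begin{lemma}\label{l:est}
If $\ell$ is small enough, the following hold, with constants depending only on the market parameters and, in (v), on $R$.
\begin{enumerate}
\item[(i)] $-C\sqrt{\ell+x\wedge1}\le Kw(x)\le w(x)\le C(\mu(x)+\sqrt\ell)$ for $x>0$.
\item[(ii)] $|F-\bar qD_Tw-rV|\le C\sqrt{\ell T}$ on $[0,2T]$, for every $T\ge\ell$.
\item[(iii)] There is $x_1=C_1\ell$ such that, for $x\ge x_1$, we have $w(x)\le-c\sqrt{x\wedge1}$, and both $\Theta(-w(x))$ and $\Theta(-Kw(x))$ equal $rV(x)+O(\sqrt{\ell x})$.
\item[(iv)] $\int(w_+/\sqrt\ell)^{2+\eta}\,dm\le C$ for some $\eta>0$.
\item[(v)] Let $A,R\ge1$ and $w_A=w\wedge(A\sqrt\ell)$. If $0\le x<x+t\le R\ell$, then $w_A(x)-w_A(x+t)\le C_RA^2\ell/\mu(t)$.
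\end{enumerate}
\end{lemma}

See Appendix \ref{a:est} for the proof.

\section{Fluid limit with heavy-tailed discoveries}\label{s:fluid}

In this section the law of $Y$ is fixed and satisfies one of the following:
\begin{equation}\label{tail}
\begin{aligned}
&1<\alpha<2\ \text{ and }\ \PP(Y>y)\sim c_Yy^{-\alpha}\ \text{ as }y\to\infty,\ \text{ with }c_Y>0;\\
&\alpha=2\ \text{ and }\ \E Y^2<\infty .
\end{aligned}
\end{equation}
Put $s=\alpha-1$. Let $\sigma=c_Y\Gamma(1-s)/(s\delta)$ in the first case and $\sigma=\E Y^2/(2\delta)$ in the second. The scales of reserves and of the marginal value will be
\begin{equation}\label{scale}
\ell_*=\Big(\frac{Q_0^2\sigma^2}{\omega r\theta_0}\Big)^{\frac1{2\alpha-1}}\eps^{\frac{2\alpha-2}{2\alpha-1}},\qquad h=\sqrt{\frac{r\theta_0\ell_*}{\omega}} .
\end{equation}

\subsection{The limiting HJB and transport equations}

For $s<1$ define the one-sided fractional derivative
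\[
\cD^sf(x)=\int_0^\infty\big(f(x)-f(x+z)\big)\,\nu(dz),\qquad \nu(dz)=\frac{s\,z^{-1-s}}{\Gamma(1-s)}\,dz .
\]
Its adjoint $\cD^s_*$ has $x-z$ in place of $x+z$. For $s=1$ put $\cD^1f=-f'$ and $\cD^1_*f=f'$.

\begin{defn}[Limit profile]
A profile is a continuous nonincreasing function $U$ on $(0,\infty)$ such that $U(0+)=\infty$, $U(x)+\sqrt{2x}$ is bounded on $[1,\infty)$, and $(\tfrac12U^2-\cD^sU)'=1$ in the sense that
\begin{equation}\label{weak}
\int_0^\infty\Big(\tfrac12U^2\phi'-U\,\cD^s_*\phi'+\phi\Big)dx=0\qquad\text{for all }\phi\in C_c^\infty(0,\infty).
\end{equation}
\end{defn}

The integral converges because $\cD^s_*\phi'$ vanishes near $0$ and is $O(x^{-2-s})$ at infinity. We use the differentiated equation because $\cD^sU$ itself diverges when $\alpha\le3/2$.

\begin{prop}[Limiting system]\label{p:lim}
For each $\alpha\in(1,2]$ there is exactly one profile $U_\alpha$. There is exactly one probability density $M_\alpha$ on $(0,\infty)$ with $U_\alpha M_\alpha\in L^1$ and
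\begin{equation}\label{abel}
M_\alpha(x)=\frac1{\Gamma(s)}\int_0^x(x-y)^{s-1}U_\alpha(y)M_\alpha(y)\,dy .
\end{equation}
If $\alpha>3/2$, there is $\rho_\alpha>0$ such that $\frac12U_\alpha^2-\cD^sU_\alpha=x-\rho_\alpha$ in distributions, and
\begin{equation}\label{virial}
\int xM_\alpha\,dx=\frac{2\alpha-2}{2\alpha-1}\,\rho_\alpha,\qquad \int U_\alpha^2M_\alpha\,dx=\frac{2\rho_\alpha}{2\alpha-1}.
\end{equation}
For $\alpha=2$, let $-A_1=-2.338\ldots$ be the largest zero of $\Ai$. Then $\rho_2=2^{1/3}A_1$, and $M_2(x)$ is proportional to $\Ai(2^{-1/3}x-A_1)^2$.
\end{prop}

Thus $-\rho_\alpha$ is the point at which the solution of the fractional Riccati equation $\frac12U^2-\cD^sU=x$, continued leftward from $+\infty$, blows up. It plays the role of the first Airy zero.

\subsection{Reserves and price}

\begin{prop}[Reserves distribution]\label{p:res}
Assume \eqref{tail}. For each $\eps$ take any equilibrium, and let $X$ have law $m$. As $\eps\to0$,
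\[
w(\ell_*x)/h\to U_\alpha(x)\ \text{ locally uniformly on }(0,\infty),\qquad X/\ell_*\Rightarrow M_\alpha(x)\,dx .
\]
If $\alpha=2$, total reserves satisfy $\E X\sim\frac23\rho_2\ell_*$. If $\alpha<2$, then $\E X=\infty$ for all small $\eps$.
\end{prop}

To describe the price we also need the behavior of a firm that holds reserves in the fluid market. Let $\Theta_0$ be the function $\Theta$ with $\bar q=Q_0$. Let $V_0$ solve
\begin{equation}\label{ode}
V_0'=\theta_0-W_0,\qquad W_0=\Theta_0^{-1}(rV_0),\qquad V_0(0)=0 .
\end{equation}
This is the fluid HJB equation. Its solution is unique because the right-hand side decreases in $V_0$. The corresponding controls are $q_0=Q_0+W_0/\beta$ and $b_0=(Q_0-W_0/\gamma)_+$. Put
\[
\Psi_0=\frac{\beta(q_0-Q_0)^2+\gamma(b_0-Q_0)^2}{q_0-b_0}.
\]
This function is positive and bounded on $(0,\infty)$, and $\Psi_0(x)\sim\sqrt{2r\theta_0x/\omega}$ as $x\to0$.

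\begin{prop}[Sharp price premium]\label{p:price}
Assume \eqref{tail}. For any choice of equilibria, as $\eps\to0$,
\[
(1+\beta+\gamma)(p-p_0)\ \sim\
\begin{cases}
\dfrac{2\rho_\alpha}{2\alpha-1}\,\dfrac{r\theta_0}{Q_0}\,\ell_*, & 3/2<\alpha\le2,\\[12pt]
\dfrac{c_Y}{\delta}\sqrt{\dfrac{r\theta_0}{2\omega}}\ \eps^{1/2}\log\dfrac1\eps, & \alpha=3/2,\\[12pt]
\dfrac{c_Y}{\delta}\,\eps^{\alpha-1}\displaystyle\int_0^\infty\Psi_0(x)\,x^{-\alpha}\,dx, & 1<\alpha<3/2 .
\end{cases}
\]
\end{prop}

These three propositions are proved in Appendices \ref{a:lim} and \ref{a:price}. The threshold has a simple interpretation. While a fluid firm runs down a stock $y$, its cumulative contribution to the dispersion in \eqref{id1} is $\int_0^y\Psi_0$, which is of order $y^{3/2}$ for small $y$. Large finds therefore dominate when $Y$ has no moment of order $3/2$. For $\alpha<3/2$, the proof shows that the premium comes from the firms with reserves of order one, whose share is of order $\eps^{\alpha-1}$.

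\subsection{An illustration}

The examples of \cite{LY} use $L=5$, $r=\kappa_1=\kappa_2=0.1$, $\beta_1=\beta_2=\lambda=1$ and $Y\equiv1$. Then $Q_0=1.6$, $\theta_0=1.7$, $\omega=2$ and $\sigma=1/2$. With rounded constants, our results read
\[
\E X\sim2.42\,\eps^{2/3},\qquad p-p_0\sim0.086\,\eps^{2/3}.
\]
For comparison, the stationary reserves computed in \cite{LY} at $\eps=1$ are about $1.9$. If $Y$ is replaced by a Pareto variable of the same mean and index $5/4$, typical reserves have order $\eps^{1/3}$ and the premium has order $\eps^{1/4}$. The fluid limit is the same in both cases.

\section{Conclusion}\label{s:concl}

The fluid model depends on field sizes only through their mean, but its accuracy is governed by their tail. For Pareto tails with index above $3/2$, the premium is proportional to the interest on the buffer of a typical firm. For heavier tails that buffer accounts for a vanishing part of the premium.

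Our analysis is confined to stationary equilibria, and identity \eqref{id1} uses quadratic costs. Size distributions outside \eqref{tail} are covered only up to constant factors. It would be interesting to evaluate $\rho_\alpha$ for $\alpha<2$, and to determine whether $\pi/\eps$ converges.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{l:value}}\label{a:value}

Let $\mathcal C$ be the set of bounded, nondecreasing, $P$-Lipschitz functions on $[0,\infty)$, with the uniform metric. Put $N=P/(\gamma\eps\delta)$. For $f\in\mathcal C$ define
\[
G(x)=\max_{0\le b\le P/\gamma}\Big\{\Big(N-\frac b{\eps\delta}\Big)f(x)+\frac b{\eps\delta}\E f(x+\eps Y)-kb-\frac\gamma2b^2\Big\}.
\]
Then $G$ is bounded, nondecreasing and $NP$-Lipschitz, and $G=Nf+(Kf'-k)_+^2/(2\gamma)$. Let $\tilde f$ solve
\[
\tilde f'=P-\sqrt{2\beta y_+},\qquad y=(r+N)\tilde f-G,\qquad y(0)=0 .
\]
The right-hand side is continuous, nonincreasing in $\tilde f$ and nondecreasing in $G$. Hence the solution is unique and depends monotonically on $G$. Almost everywhere, $y'>0$ where $y\le0$ and $y'\le0$ where $y\ge P^2/(2\beta)$. Thus $0\le y\le P^2/(2\beta)$ and $\tilde f\in\mathcal C$.

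The map $f\mapsto\tilde f$ preserves order, and adding a constant $c$ to $f$ adds $cN/(r+N)$ to $\tilde f$. It is therefore a contraction. Its fixed point is $C^1$, has derivative $P$ at $0$, and solves \eqref{hjb}. We denote it by $v$ and identify it with the value function below.

Since $v$ has a finite limit at infinity, $Ku\to0$. By \eqref{hjb}, $u$ then has a limit, which must be $0$. The function $y=\beta q^2/2=rv-\gamma b^2/2$ is $C^1$, with
\[
y'(x)=ru(x)+\frac{b(x)}{\eps\delta}\E[u(x)-u(x+\eps Y)].
\]
Suppose $u(x')<u(x'')$ for some $x'<x''$. Then $u$ attains a positive maximum over $[x',\infty)$ at an interior point. There $y$ has a local minimum, while the formula gives $y'>0$. This contradiction shows that $u$ is nonincreasing. Hence $y'\ge ru$, so $q(x)\ge c\sqrt x$ near $0$. It follows that $q>0$ on $(0,\infty)$ and that $u$ is $C^1$ there.

The feedback controls thus define a piecewise deterministic process with bounded jump rate. It\^o's formula for $e^{-rt}v(X_t)$ shows that $v$ dominates every admissible payoff, with equality for these controls. \qed

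\subsection{Proof of Lemma \ref{l:dist}}\label{a:dist}

If $b(0)=0$, then $b\equiv0$ and $X$ is absorbed at $0$. Otherwise, note that the mean drift $b-q$ is at most $-c<0$ outside some interval $[0,x']$. The mean time to enter this interval from $x$ is then at most $x/c$. From the interval, $X$ reaches $0$ without a jump, in bounded time, with probability bounded below. So $0$ is reached from every state and has finite mean return time. In both cases there is a unique invariant law, and $\pi>0$.

Apply the generator to $\int_0^xf$ with $f\in C_c[0,\infty)$. This gives \eqref{bal} for such $f$. It is an equality of two finite measures, so it extends to the stated class.

Conversely, let a probability measure satisfy \eqref{bal}. Then $q\,dm$ has a bounded density $J$, and
\[
J(x)=\pi b(0)g(x)+\int_0^xg(x-y)\frac{b(y)}{q(y)}J(y)\,dy .
\]
Since $1/q$ is locally integrable, Gronwall's inequality shows that $J$ is $\pi$ times a fixed function. So \eqref{bal} has only one probability solution.

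Let $P_n\to P>0$. Optimal production rates are bounded by $P_n/\beta$, so the value functions converge uniformly. So do $Ku$, $b$ and, by \eqref{hjb}, $q$. Taking $f=\mathbf 1_{(x,\infty)}$ in \eqref{bal} gives
\[
q(x)\,m((x,\infty))\le b(x/2)+b(0)\PP(\xi>x/2),
\]
so the invariant laws are tight. Every limit satisfies \eqref{bal} at $P$. Hence the laws converge, and so does $Q$. \qed

\subsection{Proof of Lemma \ref{l:est}}\label{a:est}

We have $\PP(\xi>x)\le\mu(x)\le2\mu(2x)$, and $\mu(x)\le\sqrt\ell$ for $x\ge\ell$. Since $g$ is nonincreasing, also $xg(x)\le2\mu(x)$. Every monotone $f$ satisfies
\begin{equation}\label{E1}
\frac1T\int_a^{a+T}|f(x)-f(x+z)|\,dx\le\Big(1\wedge\frac zT\Big)\,|f(a)-f(a+T+z)| .
\end{equation}
If moreover $|f(x)|\le N\sqrt x$ for $x\ge\ell$, then
\begin{equation}\label{E2}
\E\big[|f(2T+\xi)-f(\xi)|;\ \xi>T\big]\le CN\sqrt{\ell T},\qquad T\ge\ell .
\end{equation}
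Indeed, on $[S,2S]$ with $S=2^nT$ we have $g\le2\sqrt\ell/S$. By \eqref{E1} this interval contributes at most $12NT\sqrt{\ell/S}$, and we sum over $n\ge0$.

\textbf{Proof of (i).} The function $w$ decreases from $\beta\bar q$ to $-\theta$. Let $x_0$ be a zero of $w$, and put $W(t)=-w(x_0+t)$. The function $\psi(Kw)$ is nondecreasing on $[x_0,\infty)$. Subtracting \eqref{ric} at $x_0$ from \eqref{ric} at $x_0+t$ therefore gives
\[
\frac{W(t)^2}{2\beta}\le r\theta t+\bar q\,\E[W(t+\xi)-W(t)-W(\xi)].
\]
Let $N=\sup_{t\ge\ell}W(t)/\sqrt t<\infty$ and $T\ge\ell$. Drop $-W(\xi)$ on $\{\xi\le T\}$, drop $-W(t)$ on $\{\xi>T\}$, and average over $t\in[T,2T]$. By \eqref{E1} and \eqref{E2},
\[
W(T)^2\le CT+C\mu(T)W(3T)+CN\sqrt{\ell T}\le C(1+N)T .
\]
Thus $N^2\le C(1+N)$, and $N\le C$. We have $w_-(x)\le W(x)\le\theta$ and $Kw_-(x)\le w_-(x+\ell)+\theta\sqrt\ell$, which proves the lower bound in (i). We also obtain
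\begin{equation}\label{left}
Kw_-\le C\sqrt\ell\ \text{ on }[0,x_0],\qquad F(x_0)\le C\ell .
\end{equation}

For $x\le x_0$ we have $Dw(x)=Dw_+(x)+Kw_-(x)\le Dw_+(x)+Dw(x_0)$. Hence \eqref{ric} gives
\[
\frac{w(x)^2}{2\beta}+r\theta(x_0-x)\le C\ell+\bar q\,Dw_+(x).
\]
Averaging over $[T,2T]$, where $0<2T\le x_0$, yields
\begin{equation}\label{KO}
\frac{w(2T)^2}{2\beta}+r\theta(x_0-2T)\le C\ell+\bar q\,\mu(T)w(T).
\end{equation}
So the finite number $N'=\sup_{0<x\le x_0}w(x)/(\mu(x)+\sqrt\ell)$ satisfies $N'^2\le C(1+N')$. This proves (i). If $x_0\ge3\ell$, take $T=x_0/3$ in \eqref{KO}. In all cases we conclude that
\[
x_0\le C\ell .
\]

\textbf{Proof of (ii).} Write $Dw=D_Tw-B_T$, where $B_T(x)=\E[w(x+\xi);\xi>T]$. By (i), $|w(x)|\le C\sqrt x$ for $x\ge\ell$. By \eqref{E2}, the oscillation of $B_T$ on $[0,2T]$ is $O(\sqrt{\ell T})$. By \eqref{ric}, the same holds for $F-\bar qD_Tw-rV$. Next,
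\[
D_Tw(x)=\E[w(x)-w(x+\xi);\,\xi\le T]+\PP(\xi>T)\,w(x),
\]
so \eqref{E1} gives
\begin{equation}\label{avg}
\frac1\ell\int_a^{a+\ell}|D_Tw|\,dx\le C\sqrt{\ell T},\qquad \ell\le a\le T .
\end{equation}
On $[\ell,2\ell]$ both $F$ and $V$ are $O(\ell)$. Thus the average of $F-\bar qD_Tw-rV$ there is $O(\sqrt{\ell T})$, and (ii) follows.

\textbf{Proof of (iii).} By (ii) and \eqref{avg} with $a=T$, the average of $F$ over $[T,T+\ell]$ is $rV(T)+O(\sqrt{\ell T})$. Since $F$ is nondecreasing beyond $x_0$, we get $F(x)=rV(x)+O(\sqrt{\ell x})$ for $x\ge x_0+2\ell$. For such $x$ we have $-Kw(x)\le-w(x+\ell)+\theta\sqrt\ell$. As $0\le\Theta'(t)\le\omega t$,
\[
\Theta(-w(x))\le F(x)\le\Theta(-Kw(x))\le\Theta(-w(x+\ell))+C\sqrt{\ell x}.
\]
Using this at $x-\ell$, $x$ and $x+\ell$ gives both expansions for $x\ge x_0+3\ell$.

By (i), $V(x)\ge\theta x/2$ on a fixed interval $[0,c']$ when $\ell$ is small. Hence $-w(x)\ge c\sqrt x$ on $[C_1\ell,c']$ for a large enough $C_1$. Monotonicity of $w$ covers $x>c'$.

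\textbf{Proof of (iv).} Let $j=1+\eta$ and $f=w_+^j$. Both $f$ and $Kf$ vanish on $[x_0,\infty)$. Fix $x\in[0,x_0)$ and write $z=Kw_+(x)\in[0,w(x)]$. With $T=\max(\ell,x_0)$ we have $w-z\le D_Tw$. So (ii) and \eqref{left} give
\[
\bar q(w-z)\le\frac{w^2}{2\beta}+\frac{z^2}{2\gamma}+C\ell,\qquad b\ge\bar q+\frac z\gamma-C\sqrt\ell .
\]
Jensen's inequality gives $Kf\ge z^j$, and convexity gives $w^j-z^j\le jw^{j-1}(w-z)$. Writing $z=tw$ with $t\in[0,1]$, we obtain
\[
bKf-qf\ \ge\ w^{j+1}\Big[\frac{1-j/2}\beta+\frac{t^{j+1}-jt^2/2}\gamma\Big]-C\sqrt\ell\,w^j-C\ell\,w^{j-1}.
\]
As $j\downarrow1$ the bracket tends to $1/(2\beta)+t^2/(2\gamma)$, uniformly in $t$. Fix $j>1$ for which it is at least $1/(4\beta)$. By Young's inequality, $bKf-qf\ge cw_+^{j+1}-C\ell^{(j+1)/2}$ on $[0,\infty)$. The left side has $m$-integral zero by \eqref{bal}, which proves (iv).

\textbf{Proof of (v).} Moving $x$ to the right if necessary, with $x+t$ fixed, we may assume $w(x)\le A\sqrt\ell$. Let $f=(w-w(x+t))_+$ and $T=R\ell$. For $y\in[x,x+t)$, parts (i) and (ii) give
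\[
Df(y)\le D_Tw(y)-\PP(\xi>T)\,w(x+t)\le C_RA^2\ell .
\]
For $y\ge x+t$ we have $Df(y)=0$. Let $S_n$ be a random walk from $0$ with steps distributed as $\xi$, and let $\tau=\min\{n:S_n\ge t\}$. Telescoping gives
\[
f(x)=\sum_{n\ge0}\E\,Df(x+S_n)\le C_RA^2\ell\;\E\tau .
\]
Wald's identity for the truncated steps $\xi\wedge t$ gives $t\mu(t)\,\E\tau\le2t$. \qed

\subsection{Proof of Proposition \ref{p:gen}}\label{a:gen}

Lemma \ref{l:est}(i) and (iii) give
\begin{equation}\label{drift}
\begin{aligned}
&|q-\bar q|+|b-\bar q|\le C(w_++\sqrt\ell) &&\text{on }[0,x_1],\\
&b\le\bar q\le q,\qquad q-b\asymp\sqrt{x\wedge1} &&\text{on }(x_1,\infty).
\end{aligned}
\end{equation}
By Lemma \ref{l:est}(iv), the bound in the first line has $L^2(m)$ norm $O(\sqrt\ell)$. Since $\int(q-b)\,dm=0$, we deduce $\int_{x>x_1}(q-b)\,dm\le C\sqrt\ell$. This proves (ii). It also gives $Q=\bar q+O(\sqrt\ell)$, so $Q\asymp1$.

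Let $f(x)=\sqrt{\ell+x\wedge1}$. By concavity, $0\le Kf-f\le Kf(0)-f(0)\le\cE$. By (ii), there is a constant $R$ with $m([0,R\ell])\ge1/2$. If $\ell_0$ is small, then on this interval $b\ge\bar q/2$ and
\[
f(x+z)-f(x)=\frac{(x+z)\wedge1-x}{f(x+z)+f(x)}\ge c\,\frac{z\wedge1}{\sqrt{\ell+z\wedge1}} .
\]
Hence \eqref{bal} yields
\begin{equation}\label{test}
\int(q-b)f\,dm=\int b\,(Kf-f)\,dm\asymp\cE .
\end{equation}
Note also that $\cE\ge\E[\xi\wedge\ell]/\sqrt{2\ell}=\ell/\sqrt2$.

By \eqref{drift} and \eqref{test}, $\int_{x>x_1}(x\wedge1)\,dm\le C\cE+C\ell\le C\cE$. So both variances in \eqref{id1} are $O(\cE)$. For the converse, put $n=\|q-b\|_{L^2(m)}$. By \eqref{drift}, $f^2\le C\ell+C(q-b)^2$. The Cauchy--Schwarz inequality in \eqref{test} gives $\cE\le Cn(\sqrt\cE+n)$, hence $n^2\ge c\cE$. Since $n^2\le2\Var_mq+2\Var_mb$, part (i) follows from \eqref{id1}.

It remains to treat $\pi$. In \eqref{id2} we have $\theta_0\le P-\beta Q\le P$ and $Q\le b(0)\le P/\gamma$. So it suffices to bound $\E[P-u(\eps Y)]$ away from zero. By \eqref{hjb}, \eqref{profit} and $Q<Q_0<\bar q$,
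\[
\gamma b(0)^2=2rv(0)\le(P-k)Q\le\frac{(P-k)^2}{\beta+\gamma}.
\]
Since $Ku(0)\le k+\gamma b(0)$, it follows that
\[
\E[P-u(\xi)]\ge(P-k)\Big(1-\sqrt{\gamma/(\beta+\gamma)}\Big)\ge c .
\]
Choose $y_0$, independent of $\eps$, with $\PP(\xi>\eps y_0)=c/(2L)$. Then $P-u(\eps y_0)\ge c/2$. Also $\PP(Y>y_0)>0$, by the definition of $g$. Thus $\E[P-u(\eps Y)]\ge\frac c2\PP(Y>y_0)$. \qed

\subsection{Proof of Propositions \ref{p:lim} and \ref{p:res}}\label{a:lim}

From now on constants may depend on the law of $Y$. We first prove uniqueness of the limits, and then obtain their existence from the convergence.

\textbf{Step 1: uniqueness of the profile.} Let $U$ and $\tilde U$ be profiles. For $t\ge0$, the function $f_t=U(\cdot+t)-\tilde U$ is bounded on $[a,\infty)$ for each $a>0$. So $\cD^sf_t$ is a distribution on $(0,\infty)$, and by \eqref{weak}
\[
\tfrac12\big(U(\cdot+t)^2-\tilde U^2\big)-\cD^sf_t=c(t)
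\]
is constant. Use \eqref{weak} for $U$ with the test function $\int_{x-t}^x\phi$, where $\int\phi=1$. This gives $c(t)=c(0)+t$. After exchanging the two profiles if necessary, $c(0)\le0$. Take $t=-c(0)$ and $f=f_t$. Then
\[
\cD^sf=Hf,\qquad H=\tfrac12\big(U(\cdot+t)+\tilde U\big),
\]
where $H$ is continuous, nonincreasing and tends to $-\infty$.

Let $S$ be the subordinator with $\E e^{-\zeta S_\tau}=e^{-\tau\zeta^s}$, whose generator is $-\cD^s$. For $x>0$,
\begin{equation}\label{FK}
f(x)=\E\Big[f(x+S_\tau)\exp\int_0^\tau H(x+S_{\tau'})\,d\tau'\Big].
\end{equation}
To see this, apply It\^o's formula to mollifications $f_n$ of $f$, stopped when $x+S$ passes a level $R$. The error $\cD^sf_n-Hf_n$ tends to zero uniformly on $[x,R]$. Then let $n\to\infty$ and $R\to\infty$ by bounded convergence.

Since $\PP(S_\tau\le R)\le e^{\zeta R-\tau\zeta^s}$ for every $\zeta>0$, passage times of $S$ have all exponential moments. The exponential in \eqref{FK} is therefore dominated by an integrable variable, uniformly in $\tau$, and it tends to zero as $\tau\to\infty$. Hence $f=0$. As $\tilde U(0+)=\infty$, this forces $t=0$ and $U=\tilde U$.

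\textbf{Step 2: uniqueness of the density.} Any solution of \eqref{abel} with $UM\in L^1$ is continuous on $(0,\infty)$. Indeed, $U$ is locally bounded there, so Young's convolution inequality improves $M\in L^j_{\rm loc}$ to $M\in L^{j'}_{\rm loc}$ whenever $1/j'>1/j-s$. Finitely many steps give local boundedness, and then continuity.

If $s=1$, then $M'=UM$, which determines $M$ up to a factor. Let $s<1$, let $N$ be the difference of two solutions, extended by zero, and let $\Phi(x)=\int_{-\infty}^xN$. Then $\Phi$ vanishes on $(-\infty,0]$ and at $+\infty$. Inverting \eqref{abel} gives $\cD^s_*N=UN$ in distributions.

Suppose $\max\Phi>0$. Let $\Phi_n$ be mollifications of $\Phi$, with maximum points $y_n$. Along a subsequence, $y_n$ tends to a maximum point $y>0$ of $\Phi$, where $N(y)=0$. Thus $\cD^s_*\Phi_n'(y_n)\to U(y)N(y)=0$. On the other hand, integration by parts and $\Phi_n'(y_n)=0$ give
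\[
\cD^s_*\Phi_n'(y_n)=(1+s)\int_0^\infty\frac{\Phi_n(y_n-z)-\Phi_n(y_n)}{z}\,\nu(dz)\le-c\,\Phi_n(y_n)\,(y_n+1)^{-1-s}.
\]
This is a contradiction. The same argument applies to $-\Phi$, so $N=0$.

\textbf{Step 3: convergence of the marginal value.} By Proposition \ref{p:gen}, $\bar q\to Q_0$ and $\theta\to\theta_0$. Assumption \eqref{tail} gives $\mu(x)\le C(\eps/x)^s$ for all $x$, and $\mu(x)\sim\sigma(\eps/x)^s/\Gamma(2-s)$ as $x/\eps\to\infty$. Hence
\[
\ell\asymp\ell_*,\qquad h\asymp\sqrt\ell,\qquad \eps^s\asymp\ell^{s+1/2}.
\]
Let $U^\eps(x)=w(\ell_*x)/h$. By Lemma \ref{l:est}(i),
\[
-C\sqrt{1+x}\le U^\eps(x)\le C(1+x^{-s}).
\]
By Helly's theorem, every sequence $\eps\to0$ has a subsequence along which $U^\eps$ converges pointwise on $(0,\infty)$ to a nonincreasing function $U$.

Since $U^\eps(0)\to\infty$, we set $U(0)=\infty$. For all large $A$ and $0\le x<x+t\le R$, Lemma \ref{l:est}(v) gives
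\[
(U\wedge A)(x)-(U\wedge A)(x+t)\le C_RA^2t^s .
\]
So $U$ is continuous on $(0,\infty)$, and the convergence is locally uniform. Taking $x=0$, $R=1$ and $A=t^{-s}/(2C_R)$ gives $U(t)\ge ct^{-s}$ for small $t$. Thus
\begin{equation}\label{blow}
U(x)\asymp x^{-s}\qquad\text{as }x\to0 .
\end{equation}
By bounded convergence, $V(\ell_*x)/\ell_*\to\theta_0x$. Since $\omega h^2=r\theta_0\ell_*$, Lemma \ref{l:est}(iii) gives $U<0$ and $\frac12U^2=x+O(\sqrt x)$ for large $x$. So $U+\sqrt{2x}$ is bounded on $[1,\infty)$.

We also have $Kw(\ell_*x)/h\to U(x)$ locally uniformly. Indeed, write $Dw=D_Tw-B_T$ with $T$ a large multiple of $\ell$. For $x$ in a compact subset of $(0,\infty)$, Lemma \ref{l:est}(i) and (ii) give $D_Tw(\ell_*x)=O(\ell)$, and
\[
|B_T(\ell_*x)|\le C\,\E[\sqrt{\xi\wedge1};\,\xi>\ell]\le C\ell+C\eps^s\int_\ell^1z^{-s-1/2}dz=o(\sqrt\ell).
\]

To pass to the limit in \eqref{ric}, define
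\[
\cD^\eps f(x)=\frac{Q_0}{\omega h}\,\E[f(x)-f(x+\xi/\ell_*)].
\]
By \eqref{scale}, the prefactor equals $\sigma^{-1}(\ell_*/\eps)^s$. So the jump density of $\cD^\eps$ is
\[
n_\eps(z)=\frac1{\sigma\delta}\Big(\frac{\ell_*}\eps\Big)^\alpha\PP(Y>\ell_*z/\eps)\le Cz^{-1-s},
\]
and it is nonincreasing. For $f\in C_b^2$ we have $\cD^\eps f\to\cD^sf$ uniformly, and likewise for the adjoints. For $s<1$ this follows from dominated convergence of $n_\eps$ to the density of $\nu$. For $s=1$ it follows from dominated convergence of difference quotients, as $\E\xi=\eps\sigma$.

Let $\phi\in C_c^\infty(0,a)$. Since $\int\phi'=0$, we have $|\cD^\eps_*\phi'(x)|\le C(n_\eps(x-a)-n_\eps(x))$ for $x>a$. Hence $\int_R^\infty|\cD^\eps_*\phi'|\le CR^{-1-s}$ for $R\ge2a$. Summing over dyadic intervals gives, for large $R$,
\[
\int_R^\infty|U^\eps\,\cD^\eps_*\phi'|\,dx\le CR^{-1/2-s}.
\]
Now evaluate \eqref{ric} at $\ell_*x$, divide by $\omega h^2$, integrate against $\phi'$ and let $\eps\to0$. The result is \eqref{weak}. So $U$ is a profile, and by Step 1 the whole family converges to $U=U_\alpha$.

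\textbf{Step 4: convergence of reserves.} Let $T\ge2x_1$. Use \eqref{bal} with $f$ equal to $0$ on $[0,T/2]$, to $1$ on $[T,\infty)$, and linear in between. With \eqref{drift}, this gives
\begin{equation}\label{tails}
\int_{x>T}(q-b)\,dm\le C\mu(T)\le C(\eps/T)^s,\qquad \int_{(T,2T]}(x\wedge1)\,dm\le C\eps^sT^{1/2-s}.
\end{equation}
Let $M^\eps$ be the law of $X/\ell_*$. Lemma \ref{l:est}(iv) gives $M^\eps([0,a])\,U^\eps(a)_+^2\le C$. Together with \eqref{blow} and Proposition \ref{p:gen}(ii), this shows that no mass escapes to $0$ or to $\infty$. Let $M$ be a subsequential limit, which is a probability measure on $(0,\infty)$.

In the rescaled variable, $b\to Q_0$ and $(b-q)/(\omega h)\to U$ locally uniformly. The functions $(q-\bar q)/h$ and $(b-\bar q)/h$ are uniformly integrable under $M^\eps$, by \eqref{drift}, Lemma \ref{l:est}(iv) and \eqref{tails}. So $U\in L^1(M)$. Writing \eqref{bal} as $\int(b-q)f\,dm=\int b\,Df\,dm$ and rescaling, we obtain in the limit
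\begin{equation}\label{limbal}
\int Uf\,dM=\int\cD^sf\,dM,\qquad f\in C_b^2[0,\infty).
\end{equation}
For $f=e^{-\zeta x}$ we have $\cD^sf=\zeta^sf$, and \eqref{limbal} is then the Laplace transform of \eqref{abel}. So $M$ has a density solving \eqref{abel}. By Step 2 the whole family converges. Taking $f=1$ gives $\int U\,dM=0$, whence
\begin{equation}\label{center}
Q-\bar q=-\beta^{-1}\!\int w\,dm=o(h).
\end{equation}

If $s>1/2$, summing the second bound in \eqref{tails} gives, for large $R$,
\begin{equation}\label{UI}
\int_{x>R\ell_*}(x\wedge1)\,dm\le C\ell_*R^{1/2-s}.
\end{equation}
In this case the squares of $(q-\bar q)/h$ and $(b-\bar q)/h$ are uniformly integrable too. Thus $U\in L^2(M)$, and $\E[X\wedge1]/\ell_*\to\bar x:=\int x\,dM<\infty$.

\textbf{Step 5: proof of \eqref{virial}.} Let $s>1/2$. Since $U=O(\sqrt x)$ at infinity, $\cD^sU$ is a distribution on $(0,\infty)$. Then \eqref{weak} says that $\frac12U^2-\cD^sU=x-\rho$ for a constant $\rho$. For $t>0$, the function $f(x)=t^sU(tx)$ satisfies
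\begin{equation}\label{dil}
\cD^sf=\tfrac12f^2+t^{2s}(\rho-tx).
\end{equation}
By \eqref{blow}, $|f|\le C_t(1+|U|)$, so $f\in L^2(M)$ and $\cD^sf\in L^1(M)$.

We claim that \eqref{limbal} holds for this $f$. Let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$, and put $\chi_a=\chi(\cdot/a)$. Then $\cD^s(\chi_af)=\chi_a\cD^sf+e_a$, where
\[
e_a(x)=\int\big(\chi_a(x)-\chi_a(x+z)\big)f(x+z)\,\nu(dz),
\]
or $e_a=-\chi_a'f$ if $s=1$. The function $e_a$ vanishes for $x\ge2a$, and its integrand vanishes unless $x+z\ge a$. Consequently $|e_a|\le C(a^{-2s}+a^{1/2-s})$.

Since $f$ and $\cD^sf$ are continuous, mollifying $f$ shows that \eqref{limbal} applies to $(\chi_a-\chi_{a'})f$. As $a'\to\infty$, $e_{a'}\to0$ uniformly. As $a\to0$, \eqref{blow} gives
\[
\int|e_a|\,dM\le Ca^{-2s}M((0,2a))\le C\int_0^{2a}U^2\,dM\to0 .
\]
This proves the claim. Combining it with \eqref{dil}, we find
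\[
t^{2s}(\rho-t\bar x)=\tfrac12\int U^2\,dM-\tfrac12\int(f-U)^2\,dM .
\]
The left side is thus maximal at $t=1$, where it equals $\frac12\int U^2dM$. Differentiating at $t=1$ gives $2s\rho=(2s+1)\bar x$. These two facts yield \eqref{virial} and $\rho>0$.

\textbf{Step 6: the Airy case and total reserves.} For $s=1$ the equation is $U'+\frac12U^2=x-\rho$. The function $\varphi(x)=\exp(\frac12\int_1^xU)$ then solves $\varphi''=\frac12(x-\rho)\varphi$ and decays at infinity. So it is a multiple of $\Ai(2^{-1/3}(x-\rho))$. It is positive on $(0,\infty)$ and vanishes at $0$ by \eqref{blow}, hence $\rho=2^{1/3}A_1$. The equation $M'=UM$ shows that $M$ is proportional to $\varphi^2$.

Still for $s=1$, use \eqref{bal} with $f=(x-\frac12)_+\wedge n$ and let $n\to\infty$. By \eqref{drift}, $\E[X;X>1]\le C\,\E\xi=O(\eps)=o(\ell_*)$. With Step 4, this gives $\E X\sim\frac23\rho_2\ell_*$.

For $s<1$, take $f(x)=x$ in \eqref{bal}. This gives $(P/\beta)\,\E X\ge Q\,\E\xi$. Here $\E\xi=\infty$, and $Q>0$ for small $\eps$. \qed

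\subsection{Proof of Proposition \ref{p:price}}\label{a:price}

Put
\[
\Sigma=\int\big[\beta(q-\bar q)^2+\gamma(b-\bar q)^2\big]\,dm .
\]
By \eqref{id1} and \eqref{center}, $(1+\beta+\gamma)Q(p-p_0)=\Sigma+o(\ell)$. We know that $Q\to Q_0$ and $p-p_0\ge c\ell$. It therefore suffices to find the asymptotics of $\Sigma/Q_0$.

\textbf{Case $\alpha>3/2$.} In the rescaled variable, the integrand divided by $\omega h^2$ tends to $U_\alpha^2$ locally uniformly. It is uniformly integrable, as noted after \eqref{UI}. Hence $\Sigma\sim r\theta_0\ell_*\int U_\alpha^2M_\alpha\,dx$, and \eqref{virial} gives the result.

\textbf{The flux of large reserves.} Let $\alpha\le3/2$. On $(x_1,\infty)$ define
\[
\mathcal F(dx)=(q-b)\,m(dx),\qquad \Psi=\frac{\beta(q-\bar q)^2+\gamma(b-\bar q)^2}{q-b}.
\]
By \eqref{drift} and Lemma \ref{l:est}(iv), $\mathcal F$ is a positive measure, $\Psi\le C\sqrt{x\wedge1}$, and
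\[
\Sigma=\int_{x>2x_1}\Psi\,d\mathcal F+O(\ell).
\]
Let $T=T_\eps$ satisfy $T/\ell\to\infty$. Let $\chi$ be bounded, Lipschitz and zero near $0$, and put $f=\chi(\cdot/T)$. For small $\eps$, \eqref{bal} gives $\int f\,d\mathcal F=\int b(Kf-f)\,dm$. The function $(T/\eps)^s(Kf-f)$ is uniformly bounded, because $|Kf-f|\le C\mu(T)$. By \eqref{tail}, it tends to $(c_Y/\delta)\int\chi(z)z^{-\alpha}dz$ uniformly on $[0,R\ell]$, for each $R$. Moreover $b$ is bounded and tends to $Q_0$ in $m$-probability. Using Proposition \ref{p:gen}(ii), we conclude that
\begin{equation}\label{flux}
(T/\eps)^s\int\chi(x/T)\,\mathcal F(dx)\ \longrightarrow\ \frac{Q_0c_Y}\delta\int_0^\infty\chi(z)\,z^{-\alpha}\,dz .
\end{equation}
In particular, the rescaled measures converge weakly on $[a,\infty)$ for every $a>0$.

\textbf{Case $\alpha<3/2$.} The functions $V$ are uniformly Lipschitz. Along any subsequence on which they converge locally uniformly to some $\tilde V$, Lemma \ref{l:est}(iii) shows that $w$ and $Kw$ tend to $-\Theta_0^{-1}(r\tilde V)$, locally uniformly on $(0,\infty)$. Since $V'=\theta+w$, the limit solves \eqref{ode}, so $\tilde V=V_0$. Hence $\Psi\to\Psi_0$ locally uniformly. Then \eqref{flux} with $T=1$ gives
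\[
\eps^{-s}\int_{x>a}\Psi\,d\mathcal F\to\frac{Q_0c_Y}\delta\int_a^\infty\Psi_0(x)\,x^{-\alpha}\,dx .
\]
By \eqref{tails}, the rest of $\Sigma$ is $O(\ell+\eps^sa^{1/2-s})$. Since $s<1/2$, we have $\ell=o(\eps^s)$. Letting $a\to0$ gives the result.

\textbf{Case $\alpha=3/2$.} Now $\ell\asymp\sqrt\eps$. Divide $(2x_1,1]$ into dyadic blocks $(T,2T]$, the last of which may be incomplete. Their number is $\log(1/\eps)/(2\log2)+O(1)$. By \eqref{tails}, each block contributes $O(\sqrt\eps)$ to $\Sigma$, and so does $(1,\infty)$.

Suppose $T/\ell\to\infty$ and $T\to0$. Lemma \ref{l:est}(i) and (iii) give $\Psi(Tz)/\sqrt T\to\sqrt{2r\theta_0z/\omega}$ uniformly for $z\in[1,2]$. By \eqref{flux},
\[
\eps^{-1/2}\int_{(T,2T]}\Psi\,d\mathcal F\ \longrightarrow\ \frac{Q_0c_Y}\delta\sqrt{\frac{2r\theta_0}\omega}\,\log2 .
\]
This holds along every such sequence $T$. It is therefore uniform over $\ell\log(1/\eps)\le T\le1/\log(1/\eps)$, a range that omits only $O(\log\log(1/\eps))$ blocks. Summing over the blocks gives
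\[
\Sigma\sim\frac{Q_0c_Y}\delta\sqrt{\frac{r\theta_0}{2\omega}}\ \eps^{1/2}\log\frac1\eps ,
\]
which completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{AC} K.~J. Arrow and S.~Chang, \emph{Optimal pricing, use, and exploration of uncertain natural resource stocks}, J. Environ. Econom. Management, 9 (1982).

\bibitem{BT} A.~Biswas and E.~Topp, \emph{Nonlocal ergodic control problem in $\mathbb R^d$}, Math. Ann. (2024).

\bibitem{BC} C.~Br\"andle and E.~Chasseigne, \emph{On unbounded solutions of ergodic problems for non-local Hamilton--Jacobi equations}, Nonlinear Anal., 180 (2019).

\bibitem{CS} P.~Chan and R.~Sircar, \emph{Fracking, renewables, and mean field games}, SIAM Rev., 59 (2017).

\bibitem{DP} S.~D. Deshmukh and S.~R. Pliska, \emph{Optimal consumption and exploration of nonrenewable resources under uncertainty}, Econometrica, 48 (1980).

\bibitem{DT} D.~Duffie and M.~Taksar, \emph{Diffusion approximation in Arrow's model of exhaustible resources}, Technical Report 416, IMSSS, Stanford University, 1983.

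\bibitem{ESTW} I.~Ekeland, W.~Schlenker, P.~Tankov and B.~Wright, \emph{Optimal exploration of an exhaustible resource with stochastic discoveries}, arXiv:2203.01614.

\bibitem{FS} P.~L. Ferrari and H.~Spohn, \emph{Constrained Brownian motion: fluctuations away from circular and parabolic barriers}, Ann. Probab., 33 (2005).

\bibitem{GGP} S.~Gerhold, C.~Gerstenecker and A.~Pinter, \emph{Moment explosions in the rough Heston model}, Decis. Econ. Finance, 42 (2019).

\bibitem{GB} P.~J. Graber and A.~Bensoussan, \emph{Existence and uniqueness of solutions for Bertrand and Cournot mean field games}, Appl. Math. Optim., 77 (2018).

\bibitem{GIN} P.~J. Graber, V.~Ignazio and A.~Neufeld, \emph{Nonlocal Bertrand and Cournot mean field games with general nonlinear demand schedule}, arXiv:2002.11055.

\bibitem{GLL} O.~Gu\'eant, J.-M. Lasry and P.-L. Lions, \emph{Mean field games and applications}, in Paris-Princeton Lectures on Mathematical Finance 2010, Springer, 2011.

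\bibitem{HCK} P.~S. Hagan, R.~E. Caflisch and J.~B. Keller, \emph{Arrow's model of optimal pricing, use and exploration of uncertain natural resources}, 1994, as cited in \cite{LY}.

\bibitem{HR} J.~M. Harrison and S.~I. Resnick, \emph{The stationary distribution and first exit probabilities of a storage process with general release rule}, Math. Oper. Res., 1 (1976).

\bibitem{KR} J.~Kim and R.~S. Randhawa, \emph{The value of dynamic pricing in large queueing systems}, Oper. Res., 66 (2018), pp.~409--425.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Nonlinear elliptic equations with singular boundary conditions and stochastic control with state constraints}, Math. Ann., 283 (1989).

\bibitem{LS} M.~Ludkovski and R.~Sircar, \emph{Exploration and exhaustibility in dynamic Cournot games}, European J. Appl. Math., 23 (2012).

\bibitem{LY} M.~Ludkovski and X.~Yang, \emph{Mean field game approach to production and exploration of exhaustible commodities}, arXiv:1710.05131.

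\bibitem{SB} C.~H. Scholz and C.~C. Barton, \emph{The fractal nature of hydrocarbon deposits, 1: size distributions}, abstract, AAPG Annual Convention, 1991.

\end{thebibliography}

\end{document}
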